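\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\mE}{\mathbb{E}}
\newcommand{\mP}{\mathbb{P}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\mcf}{\mathcal{F}}
\newcommand{\mco}{\mathcal{O}}
\newcommand{\norm}[1]{\left\|#1\right\|}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\title{Two Time-scale Off-Policy TD Learning:\\ A Short Proof of the Rate over Markovian Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
TD with gradient correction (TDC) is a standard algorithm for off-policy evaluation. Xu, Zou and Liang (2019) proved that its projected two time-scale version, run along one Markovian sample path with stepsizes of order $t^{-\sigma}$ and $t^{-\nu}$, attains a mean square error close to $t^{-2/3}$. We give a short, self-contained proof of their theorem over its whole range of parameters. One telescoping sum bounds the Markovian bias at each fixed time, and one induction serves both time-scales. No mixing time, Poisson equation or unrolled recursion is needed. The proof yields the bound $\mco(t^{-\min\{\nu,2(\sigma-\nu)\}})$, which is free of the logarithms and the two small exponent losses in the original statement. As a further application of the same two lemmas, we improve the bound to $\mco(t^{-\nu})$ for all $0<\nu<\sigma\le1$.
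\end{abstract}

\section{Introduction}

In off-policy evaluation, a \emph{behavior} policy collects the data, and the value function to be learned belongs to another, \emph{target} policy. Ordinary temporal difference (TD) learning with linear features can diverge on this task \cite{baird}. The TDC algorithm \cite{sutton} restores convergence by means of an auxiliary vector, which takes larger steps than the main parameter and tracks a linear function of it.

Xu, Zou and Liang \cite[Theorem 1]{xu} obtained the first non-asymptotic rate for two time-scale TDC over Markovian samples. Any proof of such a rate meets two obstacles. The current sample is correlated with the current iterate, so the update is biased. Also, each time-scale perturbs the other. The proof in \cite{xu} treats the bias by moving the iterate back by a mixing time. It then unrolls both recursions, estimates the resulting weighted sums, and improves each exponent by repeated substitution. Altogether it takes twenty-one lemmas.

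Later analyses of related algorithms dispense with the repeated substitution \cite{doan,wu,chb}. They still pass through a mixing-time window or a Poisson equation, and then sum the resulting error terms along the trajectory. This leaves the following question.
\begin{itemize}
\item \emph{Can the theorem of \cite{xu} be proved by a direct one-step induction, using \textbf{neither} of these devices, while keeping the projections, the general state space and \textbf{all} of the stepsizes that it allows?}
\end{itemize}
We show that it can.

\subsection{Our Contribution}

We prove a slightly stronger form of \cite[Theorem 1]{xu} (Theorem \ref{thm1} and Corollary \ref{cor}) from two lemmas. Each has a proof of a few lines, and no outside result is invoked.

Lemma \ref{lem:bias} bounds the bias. We write the bias term at time $t$ as the sum of its increments along the past iterates. The increment made at time $k$ is as small as the stepsize at time $k$, and the chain then has $t-k$ steps in which to forget it. Summing a geometric-type series shows that the bias is of the order of the current fast stepsize. There is no window to choose and no correction term to carry along.

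Lemma \ref{lem:rec} bounds a stable linear recursion with a small bias and a small perturbation. Both errors of TDC obey such a recursion. The tracking error is perturbed by the motion of its target, and the training error is perturbed by the tracking error. We therefore apply the lemma twice. A single stepsize condition covers the fast time-scale and both cases $\sigma<1$ and $\sigma=1$ of the slow one.

Separately, we use the same lemmas to remove the slow drift term from the bound (Theorem \ref{thm2}). This addition plays no part in the proof of Theorem \ref{thm1}. We do not revisit the constant and blockwise stepsizes that are also studied in \cite{xu}.

\subsection{Related Work}

\textbf{Markovian bias.} The mixing-time argument was developed for TD learning in \cite{bhandari,srikant}; see \cite{chen} for a recent account. It costs a logarithmic factor and treats the first mixing period separately. The Poisson equation avoids the logarithm \cite{kaledin,chb}, but it leaves differences of correction terms in the recursion, which have to be summed by parts. The expansion into past increments in Lemma \ref{lem:bias} is borrowed from limit theory for dependent sequences, in particular from Rio's form of the Lindeberg method \cite{rio}. It exploits the same summable correlations as the Poisson equation, but gives a bound at each single time.

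\textbf{Two time-scale stochastic approximation.} The closest argument to ours, and the simplest earlier one that we know, is that of Chandak, Haque and Bambos \cite{chb}. They also bound the fast error first and the slow error second. They reach the rate of Theorem \ref{thm1} for unprojected nonlinear iterations on a finite chain, with $\sigma=1$, $\nu>1/2$ and a large enough slow stepsize constant. Part of their work deals with general norms and unbounded iterates and would be unnecessary here. What would remain is a Poisson solution for each time-scale, its regularity, and the summation of the correction terms. These are the steps that our proof removes. Doan \cite{doan} uses mixing times and a weighted Lyapunov function for unprojected linear iterations. Wu et al.\ \cite{wu} use mixing times for actor-critic, and avoid the refinement of \cite{xu} by bounding a time-averaged tracking error. Longer analyses give the optimal rates for unprojected linear iterations \cite{kaledin,haque}; for the slow iterate these are sharper than Theorem \ref{thm2}.

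Our error coordinates and our use of the projection follow \cite{xu}; see also \cite{konda}. Absorbing cross terms by Young's inequality is standard \cite{doan,chb}, and the induction in Lemma \ref{lem:rec} is a form of Chung's lemma \cite{chung}.

\textbf{Projections and faster rates.} Singh, Borkar and Moulines \cite{singh} use the Skorokhod map to prove high-probability bounds and almost sure rates for polyhedral projections and finite chains, including nearly optimal rates at boundary equilibria. Projections onto subspaces are studied in \cite{bai}. Without projections, Chandak \cite{chandak} passes the rate $t^{-2/3}$ by subtracting an averaged noise sequence from the slow iterate. The auxiliary sequence behind Theorem \ref{thm2} is in the same spirit. We average the iterate itself, which keeps the sequence inside the constraint set.

\section{Problem Formulation}

\subsection{Off-policy Value Function Evaluation}

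The setting is that of \cite{xu}. A Markov decision process has a possibly infinite state space $\mathcal S$, a finite action set, a reward with $|r(s,a,s')|\le r_{\max}$, and a discount factor $\gamma\in(0,1)$. The value function of the target policy $\pi$ is approximated by $\phi(s)^\top\theta$, where $\phi(s),\theta\in\mR^d$. The behavior policy $\pi_b$ generates the observations $O_t=(s_t,a_t,s_{t+1})$ from an arbitrary initial distribution. We write $\mcf_t$ for the $\sigma$-field generated by $s_0,a_0,\dots,a_{t-1},s_t$.

Let $\mu_{\pi_b}$ be the stationary state distribution, and let $\mu$ be the law of an observation $o=(s,a,s')$ when $s\sim\mu_{\pi_b}$. With the importance weight $\rho(s,a)=\pi(a|s)/\pi_b(a|s)$, put
\begin{align*}
A(o)&=\rho(s,a)\phi(s)(\gamma\phi(s')-\phi(s))^\top, & B(o)&=-\gamma\rho(s,a)\phi(s')\phi(s)^\top,\\
C(o)&=-\phi(s)\phi(s)^\top, & b(o)&=\rho(s,a)r(s,a,s')\phi(s).
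\end{align*}
Their means under $\mu$ are denoted by $A$, $B$, $C$ and $b$. The goal is to compute $\theta^*=-A^{-1}b$. All norms are Euclidean or the induced operator norms.

\subsection{Two Time-Scale TDC}

For $y=(\theta,w)$, let
\[
f(y,o)=A(o)\theta+b(o)+B(o)w,\qquad g(y,o)=A(o)\theta+b(o)+C(o)w,
\]
and let $\bar f(y)$ and $\bar g(y)$ be their means under $\mu$. Projected TDC updates $y_t=(\theta_t,w_t)$ by
\begin{equation}\label{eq:tdc}
\theta_{t+1}=\Pi_{R_\theta}\big(\theta_t+\alpha_tf(y_t,O_t)\big),\qquad
w_{t+1}=\Pi_{R_w}\big(w_t+\beta_tg(y_t,O_t)\big),
\end{equation}
where $\Pi_R$ projects onto the centered ball of radius $R$. It starts at a fixed point $y_0$ of the set $Y=\{\norm{\theta}\le R_\theta,\ \norm{w}\le R_w\}$; other starting points are covered in Section \ref{sec:const}. We keep the three assumptions of \cite{xu}.

\begin{assumption}[Problem solvability]\label{ass1}
Both $A$ and $C$ are invertible.
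\end{assumption}
\begin{assumption}[Bounded feature]\label{ass2}
For all $s$ and $a$, we have $\norm{\phi(s)}\le1$ and $\pi(a|s)\le\rho_{\max}\pi_b(a|s)$, where $\rho_{\max}<\infty$.
\end{assumption}
\begin{assumption}[Geometric ergodicity]\label{ass3}
For some $m>0$ and $\kappa\in(0,1)$, the total variation distance satisfies $d_{TV}(\mP(s_t\in\cdot\,|\,s_0=s),\mu_{\pi_b})\le m\kappa^t$ for all $s\in\mathcal S$ and $t\ge0$.
\end{assumption}

The radii are required to satisfy
\begin{equation}\label{eq:radii}
R_\theta\ge\norm{\theta^*},\qquad R_w\ge2\norm{C^{-1}}\norm{A}R_\theta .
\end{equation}
In \cite{xu} the first condition is printed as $R_\theta\ge\norm{A}\norm{b}$, evidently a misprint for $\norm{A^{-1}}\norm{b}$. The proof there uses $\Pi_{R_\theta}\theta^*=\theta^*$, which is our condition, and without it $\theta_t$ cannot approach $\theta^*$. For example, one state and one action with $\phi=r=1$ and $\gamma=1/2$ give $\norm{A}\norm{b}=1/2$ but $\theta^*=2$.

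\section{Main Theorems}

\subsection{Non-asymptotic Analysis under Diminishing Stepsize}

For fixed $\theta$, the mean fast update vanishes at $\psi(\theta)=-C^{-1}(A\theta+b)$. The \emph{tracking error} is $z_t=w_t-\psi(\theta_t)$, and the \emph{training error} is $x_t=\theta_t-\theta^*$. By Assumption \ref{ass1}, the symmetric matrices $C$ and $A^\top C^{-1}A$ are negative definite. Fix any numbers $\lambda_\theta\in[\lambda_{\max}(2A^\top C^{-1}A),0)$ and $\lambda_w\in[\lambda_{\max}(2C),0)$.

\begin{theorem}\label{thm1}
Let Assumptions \ref{ass1}--\ref{ass3} and \eqref{eq:radii} hold. Run \eqref{eq:tdc} with $\alpha_t=c_\alpha(1+t)^{-\sigma}$ and $\beta_t=c_\beta(1+t)^{-\nu}$, where $0<\nu<\sigma\le1$ and $c_\alpha,c_\beta>0$. If $\sigma=1$, assume also that $c_\alpha\ge1/|\lambda_\theta|$. Put $p=\min\{\nu,2(\sigma-\nu)\}$. Then, for every $t\ge0$,
\begin{equation}\label{eq:main}
\mE\norm{\theta_t-\theta^*}^2\le\frac{K_\theta}{(1+t)^p},\qquad
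\mE\norm{z_t}^2\le\frac{K_w}{(1+t)^p}.
\end{equation}
The constants $K_\theta$ and $K_w$ are given in \eqref{eq:const}.
\end{theorem}

The choice $\sigma=1$, $\nu=2/3$ gives exactly $\mco(t^{-2/3})$. Every bound in the original theorem follows by comparing exponents.

\begin{corollary}[Theorem 1 of \cite{xu}]\label{cor}
In the setting of Theorem \ref{thm1}, let $\epsilon\in(0,\sigma-\nu]$ and $\epsilon'\in(0,0.5]$. Set $h(\sigma,\nu)=t^{-\nu}$ if $\sigma>1.5\nu$, and $h(\sigma,\nu)=t^{-2(\sigma-\nu)+\epsilon}$ otherwise. For $t\ge1$,
\begin{align*}
\mE\norm{z_t}^2&\le\mco\Big(\frac{\log t}{t^\nu}\Big)+\mco(h(\sigma,\nu)),\\
\mE\norm{\theta_t-\theta^*}^2&\le\mco\Big(e^{-\frac{|\lambda_\theta|c_\alpha}{1-\sigma}(t^{1-\sigma}-1)}\Big)+\mco\Big(\frac{\log t}{t^\sigma}\Big)+\mco\Big(\frac{\log t}{t^\nu}+h(\sigma,\nu)\Big)^{1-\epsilon'}&&\text{if }\sigma<1,\\
\mE\norm{\theta_t-\theta^*}^2&\le\mco\Big(\frac{(\log t)^2}{t}\Big)+\mco\Big(\frac{\log t}{t^\nu}+h(1,\nu)\Big)^{1-\epsilon'}&&\text{if }\sigma=1.
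\end{align*}
\end{corollary}

Indeed, $p=\nu$ if $\sigma>1.5\nu$, and $p=2(\sigma-\nu)$ otherwise. In both cases $(1+t)^{-p}\le h\le1$, so also $(1+t)^{-p}\le h^{1-\epsilon'}$. All other terms on the right are nonnegative, which proves the corollary. The stepsizes allowed in \cite{xu} have $c_\beta<1/|\lambda_w|$, with $c_\alpha<1/|\lambda_\theta|$ if $\sigma<1$ and $c_\alpha=1/|\lambda_\theta|$ if $\sigma=1$. All of them satisfy our hypotheses.

The two exponents in $p$ have separate origins. Bias and variance contribute a term of order $\beta_t$. The motion of the target $\psi(\theta_t)$ contributes the slow drift term, of order $(\alpha_t/\beta_t)^2$. The training error inherits the rate of the tracking error without loss. Theorem \ref{thm1} is proved in Appendix \ref{app:1}.

\subsection{Removing the Slow Drift Term}

The slow drift term comes from bounding each step of $\theta_t$ by its largest possible length. Near $\theta^*$ these steps mostly cancel, and the term can be dropped.

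\begin{theorem}\label{thm2}
Under the hypotheses of Theorem \ref{thm1}, $\mE\norm{\theta_t-\theta^*}^2+\mE\norm{z_t}^2=\mco((1+t)^{-\nu})$.
\end{theorem}

Thus projected TDC attains every exponent below $1$, even if $\theta^*$ lies on the boundary of its ball. The implied constant depends on $\sigma$ and $\nu$. The proof is in Appendix \ref{app:2}.

\section{Conclusion}

The rate of projected two time-scale TDC over Markovian samples follows from a bias bound that holds at each time and a one-step induction used twice. The bias bound needs only slowly moving iterates and a bounded Lipschitz function of them. It is therefore available for other projected algorithms driven by a fixed, uniformly ergodic chain.

\newpage
\appendix
\noindent{\Large\textbf{Supplementary Materials}}

\section{Technical Proofs for TDC under Diminishing Stepsize}\label{app:1}

Section \ref{sec:proof} derives Theorem \ref{thm1} from two lemmas, which are stated and proved in Section \ref{sec:lemmas}. Section \ref{sec:const} records the constants. From here on, $\mco(\cdot)$ denotes a bound in absolute value that holds for all $t\ge0$ with a deterministic constant.

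\subsection{Proof of Theorem \ref{thm1}}\label{sec:proof}

\textbf{Step 1.} \emph{Write both errors in the same form.} Since $\mE_\mu[\rho(s,a)\,|\,s]=1$, we have $B=C-A^\top$, and hence $A-BC^{-1}A=A^\top C^{-1}A$. Substituting $A\theta_t+b=Ax_t$ and $w_t=z_t-C^{-1}Ax_t$ gives
\begin{equation}\label{eq:means}
\bar g(y_t)=Cz_t,\qquad \bar f(y_t)=A^\top C^{-1}Ax_t+Bz_t .
\end{equation}
Let $\xi^f_t=f(y_t,O_t)-\bar f(y_t)$ and $\xi^g_t=g(y_t,O_t)-\bar g(y_t)$. By \eqref{eq:radii}, the points $\theta^*$ and $\psi(\theta_{t+1})=-C^{-1}Ax_{t+1}$ lie in the balls of radius $R_\theta$ and $R_w$, respectively. Projection onto a ball does not increase the distance to any of its points. Therefore
\begin{align}
\norm{z_{t+1}}&\le\norm{z_t+\beta_t\big(Cz_t+\xi^g_t+\beta_t^{-1}C^{-1}A(\theta_{t+1}-\theta_t)\big)},\label{eq:z}\\
\norm{x_{t+1}}&\le\norm{x_t+\alpha_t\big(A^\top C^{-1}Ax_t+\xi^f_t+Bz_t\big)}.\label{eq:x}
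\end{align}

\noindent\textbf{Step 2.} \emph{Bound the bias.} The maps $f$ and $g$ are affine in $y$, with coefficients bounded uniformly in $o$, and $Y$ is bounded. Hence $x_t,z_t,\xi^f_t,\xi^g_t$ are uniformly bounded, $\norm{\theta_{t+1}-\theta_t}=\mco(\alpha_t)$ and $\norm{w_{t+1}-w_t}=\mco(\beta_t)$. For the same reason, the functions
\[
\langle\theta-\theta^*,\,f(y,o)-\bar f(y)\rangle\qquad\text{and}\qquad\langle w-\psi(\theta),\,g(y,o)-\bar g(y)\rangle
\]
are bounded and Lipschitz on $Y$, uniformly in $o$. They have $\mu$-mean zero for each $y$, and $y_t$ is $\mcf_t$-measurable. Lemma \ref{lem:bias} gives
\begin{equation}\label{eq:bias}
\mE\langle x_t,\xi^f_t\rangle=\mco((1+t)^{-\nu}),\qquad\mE\langle z_t,\xi^g_t\rangle=\mco((1+t)^{-\nu}).
\end{equation}

\noindent\textbf{Step 3.} \emph{Apply Lemma \ref{lem:rec} twice.} Its stepsize condition \eqref{eq:step} holds for $(\eta_t,\lambda)=(\beta_t,|\lambda_w|)$, because $0<\nu<1$. It holds for $(\alpha_t,|\lambda_\theta|)$, because either $\sigma<1$, or $\sigma=1$ and $c_\alpha|\lambda_\theta|\ge1$. Since $p\le\nu<\sigma$, both stepsizes and both biases in \eqref{eq:bias} are $\mco((1+t)^{-p})$. Only the perturbations remain to be checked.

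In \eqref{eq:z} the perturbation $\beta_t^{-1}C^{-1}A(\theta_{t+1}-\theta_t)$ has squared norm $\mco(\alpha_t^2/\beta_t^2)=\mco((1+t)^{-p})$. Thus $\mE\norm{z_t}^2=\mco((1+t)^{-p})$. In \eqref{eq:x} the perturbation is $Bz_t$, whose mean square is now known to be $\mco((1+t)^{-p})$. Thus $\mE\norm{x_t}^2=\mco((1+t)^{-p})$.\qed

\subsection{Technical Lemmas for Both Time-scales}\label{sec:lemmas}

\begin{lemma}\label{lem:bias}
Let Assumption \ref{ass3} hold and let $0<\nu\le1$. Let $y_t$ be $\mcf_t$-measurable random vectors in a set $Y$, with $\norm{y_{t+1}-y_t}\le V(1+t)^{-\nu}$. Let $F(y,o)$ be a measurable real function that is bounded by $L$, is $L$-Lipschitz in $y\in Y$, and has $\mu$-mean zero for each $y\in Y$. Then, for all $t\ge0$,
\[
|\mE F(y_t,O_t)|\le\frac{2mL(1+2V)}{(1-\kappa)^2}\,(1+t)^{-\nu}.
\]
\end{lemma}
\begin{proof}
Put $\Delta_0=F(y_0,\cdot)$ and $\Delta_k=F(y_k,\cdot)-F(y_{k-1},\cdot)$ for $k\ge1$, so that
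\[
F(y_t,O_t)=\sum_{k=0}^t\Delta_k(O_t).
\]
Given $\mcf_k$, the function $\Delta_k$ is fixed, has $\mu$-mean zero, and is bounded by $L(1+2V)(1+k)^{-\nu}$. By the Markov property and Assumption \ref{ass3}, the law of $s_t$ given $\mcf_k$ is within $m\kappa^{t-k}$ of $\mu_{\pi_b}$ in total variation. As $O_t$ is drawn from $s_t$ by a fixed kernel, its conditional law is within the same distance of $\mu$. Hence
\[
|\mE\Delta_k(O_t)|\le2mL(1+2V)\,\kappa^{t-k}(1+k)^{-\nu}.
\]
With $j=t-k$ we have $1+t\le(1+j)(1+k)$, so $(1+k)^{-\nu}\le(1+j)(1+t)^{-\nu}$. Sum over $k$ and use $\sum_{j\ge0}(1+j)\kappa^j=(1-\kappa)^{-2}$.
\end{proof}

\begin{lemma}\label{lem:rec}
Let $0<p<1$ and $\lambda>0$, and let $M$ be a matrix with $2\langle v,Mv\rangle\le-\lambda\norm{v}^2$ for all $v$. Let $\eta_t>0$ be deterministic stepsizes such that, for some integer $t_0\ge0$,
\begin{equation}\label{eq:step}
(1+t)^{-1}\le\lambda\eta_t\le1\qquad\text{for all }t\ge t_0 .
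\end{equation}
Let the errors $e_t$, the noises $\xi_t$ and the perturbations $u_t$ be uniformly bounded random vectors with
\[
\norm{e_{t+1}}\le\norm{e_t+\eta_t(Me_t+\xi_t+u_t)}.
\]
If $\eta_t$, $\mE\langle e_t,\xi_t\rangle$ and $\mE\norm{u_t}^2$ are all $\mco((1+t)^{-p})$, then so is $\mE\norm{e_t}^2$.
\end{lemma}
\begin{proof}
Let $\delta=(1-p)\lambda/2$. By hypothesis there is a constant $N$ with
\begin{equation}\label{eq:N}
2\mE\langle e_t,\xi_t\rangle+\delta^{-1}\mE\norm{u_t}^2+\eta_t\mE\norm{Me_t+\xi_t+u_t}^2\le N(1+t)^{-p}.
\end{equation}
Square the recursion and use $2\langle e_t,u_t\rangle\le\delta\norm{e_t}^2+\delta^{-1}\norm{u_t}^2$ to get
\[
\mE\norm{e_{t+1}}^2\le\big(1-(\lambda-\delta)\eta_t\big)\mE\norm{e_t}^2+N\eta_t(1+t)^{-p}.
\]
Put $v_t=(1+t)^p\,\mE\norm{e_t}^2$. For $t\ge t_0$, condition \eqref{eq:step} gives $\big(\frac{2+t}{1+t}\big)^p\le1+\frac p{1+t}\le1+p\lambda\eta_t\le2$. Since $\lambda-\delta-p\lambda=\delta$,
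\[
v_{t+1}\le(1+p\lambda\eta_t)\big(1-(\lambda-\delta)\eta_t\big)v_t+2N\eta_t
\le(1-\delta\eta_t)v_t+\delta\eta_t\frac{2N}\delta
\le\max\Big\{v_t,\frac{2N}\delta\Big\}.
\]
So $v_t\le\max\{v_0,\dots,v_{t_0},2N/\delta\}$ for all $t\ge0$.
\end{proof}

\subsection{Explicit Constants}\label{sec:const}

Let $G$ bound the norms and the Lipschitz constants on $Y$ of the four affine maps $\theta-\theta^*$, $w-\psi(\theta)$, $f(y,o)$ and $g(y,o)$, for all $o$. Step 2 uses Lemma \ref{lem:bias} with $L=4G^2$ and $V=G(c_\alpha+c_\beta)$, so the constant in \eqref{eq:bias} is $\Lambda=8mG^2(1+2V)/(1-\kappa)^2$. The perturbation in \eqref{eq:z} has norm at most $U(1+t)^{\nu-\sigma}$, where $U=G^2c_\alpha/c_\beta$. For $i\in\{w,\theta\}$, let $\delta_i=(1-p)|\lambda_i|/2$, and let $t_i$ be the corresponding time $t_0$ in \eqref{eq:step}. Reading off $N$ from \eqref{eq:N} gives
\begin{equation}\label{eq:const}
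\begin{aligned}
K_w&=\max\Big\{G^2(1+t_w)^p,\ \frac2{\delta_w}\Big(2\Lambda+\frac{U^2}{\delta_w}+c_\beta(G+U)^2\Big)\Big\},\\
K_\theta&=\max\Big\{G^2(1+t_\theta)^p,\ \frac2{\delta_\theta}\Big(2\Lambda+\frac{\norm{B}^2K_w}{\delta_\theta}+c_\alpha G^2\Big)\Big\}.
\end{aligned}
\end{equation}
These constants do not depend on $y_0\in Y$ or on the law of $s_0$. If $y_0\notin Y$, the iterates still lie in $Y$ from time $1$ on. The proof then applies on the bounded set $Y\cup\{y_0\}$, with $V$ and $U$ enlarged to cover the first step.

\section{Proof of Theorem \ref{thm2}}\label{app:2}

We measure $w_t$ against a smoothed target, which is used only in the analysis. Let $\eta_t=(1+t)^{-\nu}$ and $\tilde\theta_0=\theta_0$, and define
\[
\ell_t=\theta_t-\tilde\theta_t,\qquad
\tilde\theta_{t+1}=\tilde\theta_t+\eta_t\ell_t,\qquad
\tilde z_t=w_t-\psi(\tilde\theta_t)=z_t-C^{-1}A\ell_t .
\]
Since $\eta_t\le1$, convexity gives $\|\tilde\theta_t\|\le R_\theta$, and hence $\|\psi(\tilde\theta_t)\|\le R_w$. We may therefore drop the projections as in Step 1:
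\begin{align}
\norm{\ell_{t+1}}&\le\Big\|\ell_t+\eta_t\Big(-\ell_t+\frac{\alpha_t}{\eta_t}\xi^f_t+\frac{\alpha_t}{\eta_t}\bar f(y_t)\Big)\Big\|,\label{eq:l}\\
\norm{\tilde z_{t+1}}&\le\Big\|\tilde z_t+\beta_t\Big(C\tilde z_t+\xi^g_t+(A+c_\beta^{-1}C^{-1}A)\ell_t\Big)\Big\|.\label{eq:zt}
\end{align}
The triple $(\theta_t,w_t,\tilde\theta_t)$ is bounded and $\mcf_t$-measurable, and its increments are $\mco((1+t)^{-\nu})$. Applying Lemma \ref{lem:bias} to it as in Step 2 shows that $\mE\langle\ell_t,\xi^f_t\rangle$ and $\mE\langle\tilde z_t,\xi^g_t\rangle$ are $\mco((1+t)^{-\nu})$.

Suppose that $\mE\norm{x_t}^2+\mE\norm{z_t}^2=\mco((1+t)^{-q})$ for some $q\in[0,\nu]$, and put $q'=\min\{\nu,\,q+2(\sigma-\nu)\}$. By \eqref{eq:means}, the perturbation $(\alpha_t/\eta_t)\bar f(y_t)$ in \eqref{eq:l} has mean square $\mco((1+t)^{-q'})$. Lemma \ref{lem:rec}, with exponent $q'$, $M=-I$ and $\lambda=1$, gives $\mE\norm{\ell_t}^2=\mco((1+t)^{-q'})$. Applied to \eqref{eq:zt}, the lemma gives the same bound for $\tilde z_t$, and hence for $z_t=\tilde z_t+C^{-1}A\ell_t$. Applied to \eqref{eq:x}, it gives the same bound for $x_t$.

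Thus $q$ may be replaced by $q'$. The supposition holds for $q=0$ by boundedness, and $\lceil\nu/(2(\sigma-\nu))\rceil$ replacements lead to $q=\nu$.\qed

\end{document}
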